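# Deep greedy blending: Smoothing all of OMP for the price of one argmax

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft-OMP, introduced by Mohammad-Taheri, Colbrook and Brugiapaglia, relaxes each selection of Orthogonal Matching Pursuit (OMP) by a softmax of temperature $\tau$. It follows OMP when the selections are won by large gaps. We ask how smooth the *whole* network can be while retaining this property. For Soft-OMP itself, $n$ layers can have derivatives of order $\tau^{-n}$, and the algorithm can stall at every temperature. We show that both defects are avoidable. For every matrix with $N$ normalized columns, we construct a $C^\infty$, polynomial-time relaxation that equals OMP when all gaps exceed $\gamma$ and is a convex combination of nearly greedy runs at every input. Its Lipschitz constant, jointly in the data and the trainable weights, is $O(\log N/\gamma)$ at every depth, apart from the conditioning of the final least-squares problem. This is optimal up to the logarithm. For the coefficients of the convex combination, the optimal order is exactly $\log N/\gamma$ for OMP, whereas $n\le N$ layers of Iterative Hard Thresholding (IHT) with separate weights require $\sqrt n\log N/\gamma$. Finally, exactly $m$ runs must be blended to make OMP continuous on the unit sphere of $\mathbb R^m$, whatever its depth.

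## 1. Introduction

Algorithm unrolling turns an iterative method into a network and trains its parameters by gradient descent. Greedy sparse recovery methods resist this treatment because their iterations make discrete choices. The natural remedy is to smooth each choice separately. In [11] this is done for OMP and IHT using softsort [13].

Two estimates in [11] govern the temperature $\tau$. A row of softsort has Lipschitz constant of order $1/\tau$. The relaxed algorithm tracks the original one when $\tau$ lies below the *min-gap*, the smallest lead of a winning score, by a logarithmic factor. The first estimate concerns one layer, although training differentiates through all of them. The second excludes near-ties, although these are the inputs at which the weights can change a decision. This leads to the following question.

> *How smooth can a relaxation of $n$ greedy iterations be, if it must reproduce the algorithm when the min-gap exceeds $\gamma$ and remain nearly greedy elsewhere?*

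For OMP, the depth turns out to cost nothing. The sensitivity of a randomized greedy run is controlled by its winning scores alone, and the winning scores of OMP are inner products with an orthogonal system.

### 1.1. Main contributions

1. We show that Soft-OMP can have derivatives of order $\tau^{-n}$ on a well-conditioned matrix, and that it fails on some $2$-sparse signals at every temperature (Proposition 2.3).
2. We smooth a general greedy scheme by blending polynomially many hard runs with frozen random perturbations. A single draw works for all inputs and all weights (Theorem 3.1).
3. We obtain a depth-independent bound for OMP and a bound of order $\sqrt n$ for IHT, with lower bounds in both cases (Theorems 3.2 and 3.5).
4. We determine how many runs a continuous relaxation of OMP must blend (Theorem 3.4). We also give a recovery guarantee that needs no gap assumption (Corollary 4.1).

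### 1.2. A glimpse at the literature

A single selection is well understood. Epasto, Mahdian, Mirrokni and Zampetakis [5] showed that choosing among $N$ options with additive error $\gamma$ has optimal $\ell^\infty\to\ell^1$ Lipschitz constant $\Theta(\log N/\gamma)$. Smooth top-$k$ selections are studied in [6, 14]. We attain the rate of [5] for an entire run of OMP.

Noisy sequential selection is usually analyzed by composition theorems, whose cost grows at least like the square root of the number of rounds. See [15] for model selection and [12] for OMP. An important exception is the private greedy covering algorithm of Gupta, Ligett, McSherry, Roth and Talwar [7], whose cost telescopes because an element is covered only once. Our use of orthogonality is a Hilbert space analogue of that idea.

Smoothing by random perturbation is also established [1]. For branching programs, the resulting expectation involves exponentially many paths, which existing methods merge heuristically or sample [3, 9]. A plain average of finitely many hard runs is still discontinuous. We weight each run by its distance from a tie, a device borrowed from the random partitions of unity of Lee and Naor [10]. What is new here is the depth-independent derivative bound and its uniform validity for an ensemble of polynomial size.

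### 1.3. Notation

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $[N]=\{1,\dots,N\}$, with $N\ge2$. The matrix $A\in\mathbb F^{m\times N}$ has unit columns $a_j$, column submatrices $A_S$ and restricted isometry constants $\delta_s$. We write $\|\cdot\|$ for Euclidean and operator norms. The letters $C,c$ denote positive absolute constants.

Data and trainable weights are collected in

$$z=(y,w)\in Z:=\{y\in\mathbb F^m:\|y\|\le1\}\times[0,1]^D,\qquad |z|:=\|y\|+\|w\|_\infty .$$

Here $D=N$ for shared weights and $D=nN$ for layer-dependent weights. The Lipschitz constant $\operatorname{Lip}$ refers to $|\cdot|$ on $Z$. Signals are measured in $\ell^2$ and probability vectors in $\ell^1$.

### 1.4. Outline of the paper

Section 2 formalizes the question and examines Soft-OMP. Section 3 contains the construction and the main theorems. Section 4 draws consequences for training, and Section 5 lists open problems. The longer proofs are in Appendices A–C.

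## 2. Preliminaries

### 2.1. Greedy algorithms

OMP and IHT become linear once their choices are fixed. The following definition records this structure.

**Definition 2.1 (Greedy scheme).** A *greedy scheme* is a tree whose root-to-leaf paths are sequences $\pi=(j_1,\dots,j_T)\in[N]^T$. We write $\nu_t=(j_1,\dots,j_{t-1})$, and $I_\nu\subseteq[N]$ for the choices available at a node $\nu$. Every edge $e=(\nu,j)$ carries a vector $q_e\in\mathbb F^m$, an index $\iota(e)\in[D]$ and the score

$$v_e(z)=w_{\iota(e)}\,|\langle y,q_e\rangle| .$$

Every path has an output $X_\pi y$, where the matrices $X_\pi$ have a common number of rows, at most $m+N$. The *hard algorithm* follows a largest score at each node.

For $n\le N$ steps of OMP, $T=n$. At a node with selected set $S$, we take $I_\nu=[N]\setminus S$ and $q_{\nu,j}=(I-A_SA_S^\dagger)a_j$. The omitted indices have zero correlation with the residual. At a leaf, $X_\pi$ is $A_S^\dagger$ padded with zero rows.

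For $n$ steps of $k$-sparse IHT from $x^{(0)}=0$, $T=nk$. Iteration $l$ selects, one at a time, $k$ entries of $u^{(l)}=x^{(l-1)}+\eta A^*(y-Ax^{(l-1)})$. Given the earlier choices, this vector is linear in $y$.

A path is *$\gamma$-greedy at $z$* if

$$v_{\nu_t,j_t}(z)\ge\max_{i\in I_{\nu_t}}v_{\nu_t,i}(z)-\gamma\qquad\text{for all }t\in[T].$$

**Definition 2.2 (Faithful relaxation).** A *$\gamma$-faithful relaxation* is a continuous family of probability vectors $p(z)=(p_\pi(z))_\pi$, each supported on the paths that are $\gamma$-greedy at $z$. Its *output* is $\hat x(z)=\sum_\pi p_\pi(z)X_\pi y$. Its *width* is $\max_z\|p(z)\|_0$.

If the min-gap of the hard run exceeds $\gamma$, that run is the only $\gamma$-greedy path. Hence $\hat x$ then equals the hard output exactly.

### 2.2. The depth issue in layerwise smoothing

Soft-OMP [11, §3.2] starts from $\tilde x^{(0)}=0$ and computes

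$$\tilde p^{(t)}=\operatorname{softmax}\big(|A^*(y-A\tilde x^{(t-1)})|/\tau\big),\qquad \tilde x^{(t)}\in\operatorname*{argmin}_{x\in\operatorname{span}\{\tilde p^{(1)},\dots,\tilde p^{(t)}\}}\|y-Ax\| .$$

It mixes columns within a layer and passes the mixture to the next layer. Near ties this has two consequences, both proved in Appendix A.

**Proposition 2.3 (Soft-OMP near ties).**

1. *Stalling.* Let $A$ be real and of rank at least $2$. For every $\tau>0$ there is a $2$-sparse $x$ such that $y=Ax$ has unit norm and $A\tilde x^{(t)}=0$ for all $t$. For $A=I_2$, the map $y\mapsto\tilde x^{(2)}$ is discontinuous.
2. *Amplification.* For every $n$ there are $c_n>0$ and $A\in\mathbb R^{2n\times2n}$, with singular values in $[1/5,8/5]$, such that the following holds for all small $\tau$. At some $y$ with $\|y\|<1$, all least-squares problems have full rank and $\tilde x^{(n)}$ has a directional derivative of norm at least $c_n\tau^{-n}$.

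The approximation theorem of [11] is unaffected, since it assumes a positive gap.

## 3. Blended greedy algorithms

### 3.1. Blending

We mix complete runs, so that no layer receives the softened output of another. Fix a nondecreasing $C^\infty$ function $\chi$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$ and equals $1$ on $[1,\infty)$. Set

$$R=3\log(2TN),\qquad \tau=\frac{\gamma}{2R+1},\qquad \epsilon=\frac1{4T},$$

and define the smooth, rescaled scores

$$\psi_e(z)=\frac{w_{\iota(e)}}{\tau}\Big(\sqrt{|\langle y,q_e\rangle|^2+\tau^2}-\tau\Big).$$

A *dither* is a matrix $G\in\mathbb R^{T\times N}$ of independent standard Gumbel variables, each conditioned to lie in $[-R,R]$. The *margins* and the *confidence* of a path are

$$\mu_{t,i}=\psi_{\nu_t,j_t}+G_{t,j_t}-\psi_{\nu_t,i}-G_{t,i},\qquad \omega_\pi(z,G)=\prod_{t=1}^T\ \prod_{i\in I_{\nu_t}\setminus\{j_t\}}\chi(\mu_{t,i}/\epsilon).$$

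Only the path that maximizes the dithered score at every node can have positive confidence.

> **Algorithm 1: Blending.**
>
> **Input:** $z=(y,w)\in Z$ and independent dithers $G^1,\dots,G^M$, drawn once and then frozen.
>
> For $a=1,\dots,M$, run the hard algorithm with scores $\psi_{\nu_t,j}(z)+G^a_{t,j}$. Record its path $\pi^a$ and its confidence $\omega^a=\omega_{\pi^a}(z,G^a)$.
>
> **Output:** $\hat x(z)=\sum_a\omega^aX_{\pi^a}y\,\big/\sum_a\omega^a$.

The cost is $M$ hard runs and $O(MTN)$ further scalar operations. Replacing the sums over $a$ by expectations gives the *infinite ensemble* $p^\infty_\pi=\mathbb E\omega_\pi/\sum_{\pi'}\mathbb E\omega_{\pi'}$.

We say that a scheme has *Bessel bound* $\beta$ if

$$\sum_{t=1}^T|\langle u,q_{\nu_t,j_t}\rangle|^2\le\beta^2\|u\|^2\qquad\text{for every path }\pi\text{ and every }u\in\mathbb F^m. \tag{3.1}$$

The sum involves only the edges of the path, and none of their competitors.

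**Theorem 3.1 (Smoothness of blending).** Consider a scheme with Bessel bound $\beta$ and $\|X_\pi\|\le\kappa$ for all $\pi$. Let $0<\gamma\le\beta$ and $d=m+N+D$.

1. *Infinite ensemble.* The family $p^\infty$ is a $C^\infty$, $\gamma$-faithful relaxation, and
$$\operatorname{Lip}(p^\infty)\le C\beta\log(2TN)/\gamma .$$
2. *Finite ensemble.* Suppose $M\ge C\,Td\log(2T)\log(2TN\beta/\gamma)$. With probability at least $1-e^{-d}$, Algorithm 1 defines a $C^\infty$, $\gamma$-faithful relaxation on all of $Z$, of width at most $M$, with
$$\operatorname{Lip}(\hat x)\le C\kappa\beta\log(2TN)/\gamma .$$

*Proof (sketch).* Without truncation, a dithered run samples each index from a softmax. The logarithmic derivative of its law is a martingale, and (3.1) bounds its variance by $\beta^2/\tau^2$. Truncation and confidence weighting change the resulting derivative bound only by a constant factor. A run has $O(1)$ small margins on average, with an exponential tail, so the empirical derivative concentrates uniformly on $Z$. Appendix B gives the complete proof.

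### 3.2. Blend-OMP

We call Algorithm 1 applied to OMP *Blend-OMP*. Put $\kappa=\max_{|S|=n}\|A_S^\dagger\|$. If $\delta_n<1$, then $\kappa\le(1-\delta_n)^{-1/2}$.

**Theorem 3.2 (OMP can be smoothed at the cost of one argmax).**

1. *Upper bounds.* Let $A$ be arbitrary, $n\le N$ and $0<\gamma\le1$. Then $\operatorname{Lip}(p^\infty)\le C\log N/\gamma$. Suppose further that
$$M\ge Cn(m+D)\log(2n)\log(2N/\gamma).$$
Then, with probability at least $1-e^{-(m+D)}$, Blend-OMP is $C^\infty$ and $\gamma$-faithful on $Z$, and
$$\operatorname{Lip}(\hat x)\le C\kappa\,\frac{\log N}{\gamma},\qquad \operatorname{Lip}(A\hat x)\le C\,\frac{\log N}{\gamma}.$$
2. *Lower bound for the coefficients.* For every $N\ge16$ there is a matrix with $\kappa\le\sqrt2$ such that, for all $n\le N$ and $\gamma<1/3$, every $\gamma$-faithful relaxation has $\operatorname{Lip}(p)\ge\log N/(36\gamma)$.
3. *Lower bound for the output.* For every $n$ there is a matrix with $\kappa\le5$ such that, for $\gamma\le1/(32\sqrt n)$, every map agreeing with OMP wherever the min-gap exceeds $\gamma$ has Lipschitz constant at least $1/(9\gamma)$.

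*Proof.* Along any path, the vectors $q_{\nu_t,j_t}$ are the unnormalized Gram–Schmidt vectors of $a_{j_1},\dots,a_{j_n}$. They are orthogonal and have norm at most $1$, so Bessel's inequality gives $\beta=1$. Part 1 is Theorem 3.1 with the stacked outputs $X_\pi=[A_S^\dagger/\kappa;\,A_SA_S^\dagger]$. Parts 2 and 3 are proved in Appendix C. ∎

In terms of the temperature, the bound in part 1 is $C\kappa/\tau$, compared with $c_n\tau^{-n}$ for Soft-OMP. The restriction on $\gamma$ in part 3 is natural, because (3.1) shows that no input has min-gap above $1/\sqrt n$.

**Remark 3.3.** For fixed $w$, two inputs with min-gap above $\gamma$ and different OMP paths are more than $\gamma$ apart. Kirszbraun's theorem therefore extends OMP from these inputs with Lipschitz constant $2\kappa/\gamma$. That argument provides neither an efficient algorithm nor faithfulness near ties.

If only continuity is required, the number of runs can be determined exactly.

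**Theorem 3.4 (Exactly $m$ runs are needed).** Let $A\in\mathbb R^{m\times N}$ have rank $m\ge2$. Fix all weights at $1$ and let $0<\gamma<\min_{\|y\|=1}\|A^\top y\|_\infty$. For every $n\in[N]$, the least width of a $\gamma$-faithful relaxation of OMP on the unit sphere is $m$. Algorithm 1 with $M=m$ attains it almost surely.

The proof is in Appendix C.

### 3.3. Blend-IHT

IHT can reconsider the same direction in every iteration, and this changes the answer.

**Theorem 3.5 (IHT pays the square root of its depth).**

1. *Upper bounds.* Let $2k\le N$, $\delta_{2k}<1$, $0<\eta\le1$ and $0<\gamma\le1$. Put $\kappa=\sqrt2/(1-\delta_{2k})$. Then Theorem 3.1 applies with $T=nk$ and $\beta=\kappa\sqrt n$, and its bounds become
$$\operatorname{Lip}(p^\infty)\le C\kappa\sqrt n\,\frac{\log(nN)}{\gamma},\qquad \operatorname{Lip}(\hat x)\le C\kappa^2\sqrt n\,\frac{\log(nN)}\gamma .$$
2. *Lower bound.* Take $k=1$, $\eta=1$ and layer-dependent weights. For every even $N\ge32$ there is a matrix with $\delta_2=1/2$ such that, for all $n$ and $\gamma<1/3$, every $\gamma$-faithful relaxation has
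$$\operatorname{Lip}(p)\ge\frac{\sqrt n\,\log(N/2)}{36\gamma}.$$

*Proof.* Along any fixed path and for every $y$, the restricted isometry property gives

$$\|x^{(l)}\|\le(1-\eta+\eta\delta_{2k})\|x^{(l-1)}\|+\eta\sqrt2\,\|y\| .$$

Hence $\|x^{(l)}\|\le\kappa\|y\|$ for all $l$. With $u=y$, the left side of (3.1) equals $\sum_{l\le n}\|x^{(l)}\|^2\le n\kappa^2\|y\|^2$. This proves part 1. Part 2 is proved in Appendix C. ∎

## 4. Greedy networks

With frozen dithers, Blend-OMP is a deterministic network with the same trainable weights as the OMP-Net of [11]. Its exact gradient is obtained by backpropagating through the $M$ runs with their paths held fixed, because the confidences of all other paths vanish to every order.

Theorem 3.2 holds on all of $Z$, so it covers whatever weights in $[0,1]^D$ training visits. For every sample with $\|y\|\le1$ and $\|x\|\le\kappa$, it gives

$$\big\|\nabla_w\|\hat x(y,w)-x\|^2\big\|_1\le C\kappa^2\log N/\gamma .$$

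Faithfulness also transfers recovery guarantees. We use [4, Theorem 1.1] with weakness parameter $1/4$. It provides an integer $c_0$ and a constant $\delta^*\in(0,1)$ with the following property. Let $A$ be real, of rank $m$, with $\delta_{(c_0+1)s}\le\delta^*$. Run $c_0s$ steps of OMP, allowing any column whose correlation with the residual is at least a quarter of the largest. Then the final residual has norm at most $C\min_{\|x\|_0\le s}\|y-Ax\|$.

**Corollary 4.1 (Recovery without a gap).** Let $A$ be as above and $n=c_0s$. Let $y=Ax+e$ with $x$ $s$-sparse and $\|y\|\le1$. For all $w\in[1/2,1]^D$, every $\gamma$-faithful relaxation of OMP satisfies

$$\|\hat x(y,w)-x\|\le C(\|e\|+\gamma\sqrt s).$$

*Proof.* By convexity it suffices to treat one $\gamma$-greedy path, with iterates $x^{(t)}$ and residuals $r^{(t)}$. If $\|A^\top r^{(t)}\|_\infty\ge4\gamma$ for all $t<n$, every selected correlation is at least a quarter of the largest. Then $\|r^{(n)}\|\le C\|e\|$.

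Otherwise choose $t<n$ with $\|A^\top r^{(t)}\|_\infty<4\gamma$, and put $h=x-x^{(t)}$. Since $A^\top r^{(t)}$ vanishes on the selected indices,

$$\|r^{(t)}\|^2=\langle A^\top r^{(t)},h\rangle+\langle r^{(t)},e\rangle\le4\gamma\sqrt s\,\|h\|+\|r^{(t)}\|\,\|e\| .$$

Restricted isometry gives $\|h\|\le C(\|r^{(t)}\|+\|e\|)$. Hence $\|r^{(n)}\|\le\|r^{(t)}\|\le C(\|e\|+\gamma\sqrt s)$. In both cases we conclude from $\|x-x^{(n)}\|\le C(\|r^{(n)}\|+\|e\|)$. ∎

By Proposition 2.3, no such bound holds for Soft-OMP as $\tau\to0$.

## 5. Conclusions and future research

The conflict between smoothness and accuracy in a relaxed OMP need not worsen with depth. Several questions remain.

First, the logarithm is necessary for the coefficients $p$, but we do not know whether it is necessary for the output $\hat x$. Second, the optimal bound for $p$ is proved for the infinite ensemble, while the finite ensemble is shown to inherit it for $\hat x$. Third, continuity needs only $m$ runs, whereas our optimal-order estimate uses about $n(m+D)$, and the trade-off between these is open. Finally, our results are theoretical. We have not tested how few runs suffice for training in practice.

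## Appendix A. Proof of Proposition 2.3

**Part 1.** Consider the unit circle in the span of two independent columns. On it, $y\mapsto\langle y,A\tilde p^{(1)}(y)\rangle$ is continuous and odd, so it has a zero. At that point $A\tilde x^{(1)}=0$. The residual is unchanged, and by induction every later $\tilde p^{(t)}$ equals $\tilde p^{(1)}$.

For $A=I_2$, the point $y=(1,-1)/\sqrt2$ is such a zero. Take a nearby $y=(a,-b)$ with $a>b$. Then $\tilde x^{(1)}=\alpha\tilde p^{(1)}$ with $\alpha>0$ small, and the difference of the two scores changes from $a-b$ to $a-b-\alpha$. The probability vectors $\tilde p^{(1)}$ and $\tilde p^{(2)}$ are therefore distinct, hence independent. Thus $\tilde x^{(2)}=y$, which does not tend to $0$.

**Part 2.** Let $B\in\mathbb R^{n\times n}$ have columns $b_1=e_1$ and $b_t=(4e_t-3e_{t-1})/5$ for $t\ge2$. Its diagonal entries lie in $[4/5,1]$ and its off-diagonal part has norm at most $3/5$. Its singular values therefore lie in $[1/5,8/5]$. Define

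$$A=\operatorname{diag}(B,B),\quad \lambda=\frac1{8\sqrt n},\quad f=\lambda(3,5,\dots,5),\quad y_\theta=(f+\theta e_1,\,f-\theta e_1). \tag{A.1}$$

Then $\|y_\theta\|<1$ for $|\theta|\le\lambda$. Let $f_{>t}$ be $f$ with its first $t$ entries set to zero. For $1\le t<n$,

$$B^\top f=\lambda(3,\tfrac{11}5,1,\dots,1),\qquad B^\top f_{>t}=\lambda(0,\dots,0,4,1,\dots,1), \tag{A.2}$$

with the $4$ in position $t+1$.

Write $E_t=(e_t,e_t)$, $O_t=(e_t,-e_t)$ and $r^{(t)}=y-A\tilde x^{(t)}$. A dot denotes the right derivative at $\theta=0$. We claim that, at $\theta=0$ and as $\tau\to0$,

$$\tilde p^{(t)}\to\tfrac12E_t,\qquad \tau^t\dot{\tilde p}^{(t)}\to\alpha_tO_t, \tag{A.3}$$

$$r^{(t)}\to(f_{>t},f_{>t}),\qquad \tau^t\dot r^{(t)}\to-\frac{2\alpha_tf_t}{B_{tt}}AO_t, \tag{A.4}$$

where $\alpha_1=1/2$ and $\alpha_{t+1}=\frac35f_t\alpha_t$.

The softmax of scores $v$ satisfies $\tau\dot{\tilde p}_j=\tilde p_j(\dot v_j-\langle\tilde p,\dot v\rangle)$. In the first layer, the two largest scores are equal and have derivatives $\pm1$. This gives (A.3) for $t=1$.

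Assume (A.3) up to $t$. Then $V=A[\tilde p^{(1)},\dots,\tilde p^{(t)}]$ converges to the full-rank matrix $\frac12A[E_1,\dots,E_t]$. This gives the first limit in (A.4). It also shows that the last entry of $\xi=V^\dagger y$ tends to $2f_t/B_{tt}$. Differentiating the projection yields

$$\dot r^{(t)}=(I-VV^\dagger)(\dot y-\dot V\xi)-(V^\dagger)^\top\dot V^\top r^{(t)} .$$

Now $\tau^t\dot V\to[0,\dots,0,\alpha_tAO_t]$. The vector $AO_t=(b_t,-b_t)$ is orthogonal to every vector with two equal halves, and in particular to the limits of $r^{(t)}$ and of the columns of $V$. The second limit in (A.4) follows.

If $t<n$, then (A.2) and (A.4) give $\tilde p^{(t+1)}\to\frac12E_{t+1}$. The derivatives of all scores in layer $t+1$ are $O(\tau^{-t})$. Since $\langle b_{t+1},b_t\rangle=-\frac35B_{tt}$, those of the two largest scores are asymptotic to $\pm\frac65f_t\alpha_t\tau^{-t}$. The softmax formula now gives (A.3) for $t+1$.

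Finally, $A\dot{\tilde x}^{(n)}=\dot y-\dot r^{(n)}$. Hence $\tau^n\dot{\tilde x}^{(n)}$ tends to a nonzero multiple of $O_n$. ∎

## Appendix B. Proof of Theorem 3.1

Dividing all $q_e$ and $\gamma$ by $\beta$ leaves the $\psi_e$ unchanged. After also rescaling the outputs, we may assume $\beta=\kappa=1$, and so $\tau\le1$.

**Faithfulness.** We have $v_e-\tau\le\tau\psi_e\le v_e$. If $\omega_\pi>0$, then $\psi_{\nu_t,j_t}\ge\psi_{\nu_t,i}-2R$ for all $t$ and $i\in I_{\nu_t}$. Hence $v_{\nu_t,j_t}\ge v_{\nu_t,i}-(2R+1)\tau$, and $\pi$ is $\gamma$-greedy.

**Elementary derivative bounds.** Fix $z\in Z$ and a direction $\zeta=(u,h)$ with $|\zeta|\le1$. A dot now denotes differentiation along $\zeta$. We have

$$\tau|\dot\psi_e|\le|\langle u,q_e\rangle|+\|h\|_\infty|\langle y,q_e\rangle| .$$

By (3.1) and the triangle inequality in $\ell^2$,

$$\sum_{t=1}^T\dot\psi_{\nu_t,j_t}^2\le\tau^{-2}\qquad\text{on every path.} \tag{B.1}$$

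Every edge lies on a path, so $\|q_e\|\le1$. Consequently $\|\mathrm D\psi_e\|\le1/\tau$ and $\|\mathrm D^2\psi_e\|\le1/\tau^2$ on $Z$.

Each $\omega_\pi$ is a product of at most $TN$ factors in $[0,1]$. For given $(z,G)$, all but at most one of the $\omega_\pi$ vanish together with all their derivatives. With $\Gamma=T^2N/\tau$, it follows that for every $G\in\mathbb R^{T\times N}$,

$$\sum_\pi\|\mathrm D\omega_\pi\|\le C\Gamma,\qquad \sum_\pi\|\mathrm D^2\omega_\pi\|\le C\Gamma^2 . \tag{B.2}$$

Write $\mathbb P_0,\mathbb E_0$ for the law of untruncated Gumbel dithers, and $\sigma_\nu=\operatorname{softmax}\big((\psi_{\nu,i})_{i\in I_\nu}\big)$. The variables $e^{-G_{t,i}}/\sigma_{\nu,i}$ are independent exponential clocks with rates $\sigma_{\nu,i}$, and the smallest clock wins. This is the Gumbel-max trick. Under $\mathbb P_0$ the path of a run therefore has law $P_\pi=\prod_t\sigma_{\nu_t,j_t}$.

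**Lemma B.1 (Mean confidence).** We have $\sum_\pi\mathbb E_0\omega_\pi\ge e^{-1/4}$ and $\sum_\pi|\mathbb E_0\dot\omega_\pi|\le2/\tau$.

*Proof.* Let $H_{t,i}\in[0,\epsilon]$ be independent with distribution function $\chi(\cdot/\epsilon)$. Then $\omega_\pi$ is the probability over $H$ that $\mu_{t,i}\ge H_{t,i}$ for all its margins.

Fix $\pi$. Let $\sigma'_t$ be the softmax at $\nu_t$ after $H_{t,i}$ has been added to $\psi_{\nu_t,i}$ for each $i\ne j_t$. Since the rows of $G$ are independent,

$$\mathbb E_0\omega_\pi=\mathbb E_H\prod_t\sigma'_{t,j_t}.$$

Moreover,

$$e^{-\epsilon}\sigma_{\nu_t,j_t}\le\sigma'_{t,j_t}\le\sigma_{\nu_t,j_t},\qquad |\sigma'_{t,i}-\sigma_{\nu_t,i}|\le2\epsilon\,\sigma_{\nu_t,i}.$$

The first claim follows because $T\epsilon=1/4$.

The logarithmic derivative of $\sigma'_{t,j_t}$ is $\dot\psi_{\nu_t,j_t}-\sum_i\sigma'_{t,i}\dot\psi_{\nu_t,i}$. Put $\xi_t=\dot\psi_{\nu_t,j_t}-\sum_i\sigma_{\nu_t,i}\dot\psi_{\nu_t,i}$. Then

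$$|\mathbb E_0\dot\omega_\pi|\le P_\pi\Big(\Big|\sum_t\xi_t\Big|+2\epsilon\sum_{t,i}\sigma_{\nu_t,i}|\dot\psi_{\nu_t,i}|\Big).$$

Under $P$, the $\xi_t$ are martingale differences. Also, an average against $\sigma_{\nu_t}$ is a conditional expectation over the winner $j_t$. Thus (B.1) gives

$$\mathbb E_P\Big(\sum_t\xi_t\Big)^2\le\mathbb E_P\sum_t\dot\psi_{\nu_t,j_t}^2\le\frac1{\tau^2},\qquad \mathbb E_P\sum_{t,i}\sigma_{\nu_t,i}|\dot\psi_{\nu_t,i}|=\mathbb E_P\sum_t|\dot\psi_{\nu_t,j_t}|\le\frac{\sqrt T}\tau .$$

Summing over $\pi$ yields the bound $(1+2\epsilon\sqrt T)/\tau\le2/\tau$. ∎

**Lemma B.2 (Fluctuations of one run).** Let $Y=\tau\sum_\pi|\dot\omega_\pi|$. There is $b$, depending only on $T$, with $1\le b\le CT\log(2T)$ and $\mathbb E_0[Y^2e^{Y/b}]\le Cb$.

*Proof.* Condition on the first $t-1$ rows of $G$, and abbreviate $\sigma=\sigma_{\nu_t}$. Let $0<\rho\le1$, and let $J\subseteq I_{\nu_t}\setminus\{j\}$ have $r$ elements. By the clock representation, the probability that $j$ wins and $\mu_{t,i}<\rho$ for all $i\in J$ is

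$$\int_0^\infty\sigma_je^{-x}\prod_{i\in J}\big(1-e^{-\sigma_ix(e^\rho-1)}\big)\,dx\le r!\,(2\rho)^r\,\sigma_j\prod_{i\in J}\sigma_i . \tag{B.3}$$

Call a margin of the run *close* if it is below $\epsilon$. Let $K_t$ count the close margins at step $t$, and put $K=\sum_tK_t$. Sum (B.3) with $\rho=\epsilon$ over $j$ and $J$, using $\sum_{|J|=r}\prod_{i\in J}\sigma_i\le1/r!$. This bounds the conditional expectation of $2^{K_t}$ by $\sum_r(2\epsilon)^r$. Hence

$$\mathbb E_02^K\le(1-2\epsilon)^{-T}\le2 .$$

Next let $Q=\tau^2\sum_{\text{close}}\dot\mu_{t,i}^2$, so that $Q\le4K$. By (B.3) with $r=1$, followed by (B.1),

$$\mathbb E_0Q\le2\epsilon\tau^2\,\mathbb E_P\sum_{t,i,j}\sigma_{\nu_t,i}\sigma_{\nu_t,j}(\dot\psi_{\nu_t,j}-\dot\psi_{\nu_t,i})^2\le4\epsilon\tau^2\,\mathbb E_P\sum_t\dot\psi_{\nu_t,j_t}^2\le\frac1T .$$

Only close margins contribute to the derivative of the confidence. With $C_1=4\|\chi'\|_\infty$, the Cauchy–Schwarz inequality gives

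$$Y\le C_1T\sqrt{KQ}\le2C_1TK .$$

Set $k_0=10+2\log_2T$ and $b=2C_1Tk_0$, so that $Y/b\le K/k_0$. The event $\{K\le k_0\}$ contributes at most $eC_1^2T^2k_0\,\mathbb E_0Q\le CTk_0$ to $\mathbb E_0[Y^2e^{Y/b}]$. On its complement,

$$Y^2e^{Y/b}\le CT^2K^2e^{K/10}\le CT^22^{K/2}\le CT\,2^K,$$

which has expectation at most $CT$. ∎

**Proof of part 1.** An untruncated dither has some entry outside $[-R,R]$ with probability at most

$$2TNe^{-R}=(2TN)^{-2}\le1/16 .$$

Conditioning therefore at most doubles the expectation of a nonnegative variable. Put $\Omega=\sum_\pi\omega_\pi\in[0,1]$. Lemma B.1 and (B.2) give

$$\mathbb E\Omega\ge e^{-1/4}-\frac1{16}>\frac12,\qquad \sum_\pi|\mathbb E\dot\omega_\pi|\le2\Big(\frac2\tau+\frac{C\Gamma}{(2TN)^2}\Big)\le\frac C\tau . \tag{B.4}$$

Differentiation under the expectation shows that $p^\infty$ is smooth, and the quotient rule gives $\|\dot p^\infty\|_1\le C/\tau$. Since $Z$ is convex and $1/\tau\le7\log(2TN)/\gamma$, part 1 follows.

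**Proof of part 2.** Define

$$\Phi(z,G)=\sum_\pi\omega_\pi(z,G)\,(1,X_\pi y).$$

Write $\bar\Phi=(\bar\Omega,\bar\Psi)$ for its average over the $M$ dithers, so that $\hat x=\bar\Psi/\bar\Omega$.

For a vector $g$ with $\|g\|\le1$, put $U=\tau\operatorname{Re}\langle g,\dot\Phi\rangle$. By (B.4), $|\mathbb EU|\le C$. Also $|U|\le2Y+1$, so Lemma B.2 gives $\mathbb E[U^2e^{|U|/(2b)}]\le Cb$. Hence

$$\mathbb E|U|^r\le Cb\,(r-2)!\,(2b)^{r-2}\qquad(r\ge2).$$

Bernstein's inequality [2, Corollary 2.11] states that if $\mathbb E|U|^r\le\frac{r!}2v\,a^{r-2}$ for all $r\ge2$, then the mean $\bar U$ of $M$ independent copies satisfies $\mathbb P(|\bar U-\mathbb EU|\ge1)\le2e^{-M/(2v+2a)}$. Together with Hoeffding's inequality for $\bar\Omega$, this gives

$$\mathbb P(|\bar U|>C)\le2e^{-cM/b},\qquad \mathbb P(\bar\Omega<3/8)\le e^{-M/32}. \tag{B.5}$$

Let $z$ range over a $\rho$-net of $Z$ with $\rho=c/(\tau\Gamma^2)$. Let $\zeta$ and $g$ range over $1/2$-nets of their unit balls. All three spaces have real dimension at most $2d$, so there are at most $\exp(Cd\log(2TN/\gamma))$ triples. By the choice of $M$, none of the corresponding events in (B.5) occurs, with probability at least $1-e^{-d}$.

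In that case $\|\mathrm D\bar\Phi\|\le C/\tau$ and $\bar\Omega\ge3/8$ on the net. By (B.2), $\|\mathrm D\bar\Phi\|\le C\Gamma$ and $\|\mathrm D^2\bar\Phi\|\le C\Gamma^2$ throughout $Z$. Taking $c$ small in the definition of $\rho$, we obtain

$$\|\mathrm D\bar\Phi\|\le C/\tau\quad\text{and}\quad\bar\Omega\ge1/4\qquad\text{on all of }Z.$$

The relaxation is therefore well defined and smooth. Since $\|\hat x\|\le1$, the quotient rule gives $\|\mathrm D\hat x\|\le C/\tau$. ∎

## Appendix C. Proofs of the lower bounds and of Theorem 3.4

For $T=1$, the next lemma is due to [5, §4.2], up to the constant. A related square-root phenomenon occurs in high-dimensional rounding [8].

**Lemma C.1 (Independent selections).** Let $N_0\ge16$ and $\theta>0$. Let $p$ be an $L$-Lipschitz map, from $\ell^\infty$ to $\ell^1$, that sends $g\in[0,\infty)^{T\times N_0}$ to a probability vector on $[N_0]^T$. Suppose $p_\pi(g)=0$ whenever $g_{t,j_t}<\max_ig_{t,i}-\theta$ for some $t$. Then $L\ge\sqrt T\log N_0/(6\theta)$.

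*Proof.* Let the entries of $g$ be independent exponentials of rate $\lambda=\log N_0/(2\theta)$. Put $F_{t,j}=\sum_{\pi:\,j_t=j}p_\pi$. On the face $g_{t,j}=0$, this function vanishes unless the rest of row $t$ is at most $\theta$. Integration by parts in $g_{t,j}$ therefore gives

$$\mathbb E\,\partial_{t,j}F_{t,j}\ge\lambda\,\mathbb EF_{t,j}-\lambda(1-N_0^{-1/2})^{N_0-1}.$$

For $N_0\ge16$ we have $N_0(1-N_0^{-1/2})^{N_0-1}\le1/2$. Summing over $t$ and $j$ yields $\mathbb E\sum_{t,j}\partial_{t,j}F_{t,j}\ge T\lambda/2$.

Let $\varsigma$ be an array of independent random signs. Khintchine's inequality states that $\|a\|\le\sqrt2\,\mathbb E|\langle a,\varsigma\rangle|$. At almost every $g$, it gives

$$\sum_{t,j}\partial_{t,j}F_{t,j}=\sum_\pi\sum_t\partial_{t,j_t}p_\pi\le\sqrt T\sum_\pi\|\nabla p_\pi\|\le\sqrt{2T}\;\mathbb E_\varsigma\sum_\pi|\langle\nabla p_\pi,\varsigma\rangle|\le\sqrt{2T}\,L .$$

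Comparing the two bounds proves the lemma, since $4\sqrt2<6$. ∎

The next two proofs use $a_j=(e_j+e_{N+1})/\sqrt2$ and $y=e_{N+1}$. Then

$$A^\top A=\tfrac12(I+\mathbf 1\mathbf 1^\top),\qquad A^\top y=\mathbf 1/\sqrt2 .$$

In particular $\|A_S^\dagger\|\le\sqrt2$ for all $S$, and $\delta_2=1/2$. Set $\theta=3\gamma<1$, and associate with a vector $g$ the weights

$$W(g)_j=\max\{0,\,1+g_j-\max_ig_i\}.$$

The map $W$ is $2$-Lipschitz in $\ell^\infty$, and the largest weight is $1$. Moreover, $W(g)_j<1-\theta$ whenever $g_j<\max_ig_i-\theta$.

**Proof of Theorem 3.2, part 2.** Use the weights $W(g)$ in every layer. The first scores are $W(g)_j/\sqrt2$, and $\theta/\sqrt2>\gamma$. The marginal of $j_1$ thus satisfies Lemma C.1 with $T=1$, $N_0=N$ and $L=2\operatorname{Lip}(p)$. ∎

**Proof of Theorem 3.5, part 2.** Split $[N]$ into two halves, and let $J_t$ alternate between them. In layer $t$, use the weights $W(g_{t,\cdot})$ on $J_t$ and zero elsewhere. Define $\xi_0=0$ and $\xi_t=1/\sqrt2-\xi_{t-1}/2$. Then $1/3<\xi_t\le1/\sqrt2$ for $t\ge1$.

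We claim that every $\gamma$-greedy path has $j_t\in J_t$ and $x^{(t)}=\xi_te_{j_t}$. If this holds up to $t-1$, then $u^{(t)}_j=\xi_t$ for all $j\in J_t$. The scores in layer $t$ are then $\xi_t$ times the weights. Since $\xi_t>\gamma$, the index $j_t$ lies in $J_t$, which proves the claim.

Because $\theta\xi_t>\gamma$, Lemma C.1 applies with $T=n$, $N_0=N/2$ and $L=2\operatorname{Lip}(p)$. ∎

**Proof of Theorem 3.2, part 3.** Use (A.1) with unit weights, and note that $\gamma\le\lambda/4$. At $y_\gamma$, the first column of the first block wins with gap $2\gamma$. At every later step, the next column of that block has score $4\lambda$, while all other scores are at most $3\lambda$.

The min-gap therefore exceeds $\gamma$, and $Ax^{(n)}=(f+\gamma e_1,0)$. By symmetry, $Ax^{(n)}=(0,f+\gamma e_1)$ at $y_{-\gamma}$. These two vectors are at least $3\sqrt2/8$ apart, whereas $\|y_\gamma-y_{-\gamma}\|=2\sqrt2\gamma$. Since $\|A\|\le8/5$, the Lipschitz constant is at least $15/(128\gamma)>1/(9\gamma)$. ∎

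**Proof of Theorem 3.4.** For the lower bound, let $p$ be $\gamma$-faithful and define

$$F(y)=\sum_\pi p_\pi(y)\,\langle y,a_{j_1}\rangle\,a_{j_1}.$$

The condition on $\gamma$ gives $\langle F(y),y\rangle>0$ on the sphere. Hence $F/\|F\|$ is homotopic to the identity, and so it is surjective. Choose a unit vector lying in no span of $m-1$ columns. At any preimage of that vector, at least $m$ paths have positive coefficients.

For the upper bound, we must show that, almost surely, the $m$ confidences have no common zero on the sphere. Let $0<\rho\le1$. By (B.3) with $r=1$, a run at a fixed input has some margin below $\rho$ with probability at most $4n\rho$, allowing for the truncation.

Margins are $2/\tau$-Lipschitz in $y$. So if a run has zero confidence at $y$, the run with the same dither has a margin below $\rho$ at every point within $\tau\rho/4$ of $y$. The sphere has a net of that radius with at most $C_m(\tau\rho)^{1-m}$ points, where $C_m$ depends only on $m$. By independence, a common zero has probability at most

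$$C_m(\tau\rho)^{1-m}(4n\rho)^m,$$

which tends to $0$ with $\rho$. Faithfulness was shown in Appendix B. ∎
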